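# A Short Proof of Strong Convergence for Regularized Dynamical Systems with Generalized Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of P. V. Hai and T. N. Hai on the strong convergence of the system $x'=-\beta[B(x)+\varepsilon F(x)]$ in a Hilbert space. Here $B$ is monotone and has a zero, and $F$ is strongly monotone, both relative to a bounded, coercive, self-adjoint linear operator. The coefficient $\varepsilon$ tends to zero, $\int\beta\varepsilon=\infty$, and $\varepsilon'$ is either integrable or $o(\beta\varepsilon)$. The proof uses one differential inequality and one weighted mean of the trajectory. It needs no estimate of the velocity or the residual, so continuity of $B$ and $F$ can replace Lipschitz continuity. The same argument handles the explicit discretization, for Lipschitz operators and suitably small steps.

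**Keywords:** Tikhonov regularization, generalized monotone operators, weighted means, Minty's lemma.

**2010 Mathematics Subject Classification:** 37N40, 47H05, 65K15.

## 1. Introduction

Let $\mathcal H\ne\{0\}$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $B:\mathcal H\to\mathcal H$, we look for a point of
$$Z(B)=\{z\in\mathcal H: B(z)=0\}.$$
Monotonicity is understood relative to a second operator $A$.

**Definition 1.1** (see [6]). Let $\gamma>0$. The pair $(A,B)$ is *$\gamma$-strongly monotone* if
$$\langle B(u)-B(v),Au-Av\rangle\ge\gamma\|u-v\|^2\quad\forall u,v\in\mathcal H,$$
and *monotone* if this inequality holds with $0$ in place of $\gamma$.

Hai and Hai [6] study the regularized system
$$x'(t)=-\beta(t)\,[B(x(t))+\varepsilon(t)F(x(t))],\qquad t\ge t_0,\tag{1}$$
where $(A,B)$ is monotone, $(A,F)$ is strongly monotone, $B$ and $F$ are Lipschitz, and $A$ is linear, bounded, coercive and self-adjoint. Their main result [6, Theorem 3.5] assumes that $Z(B)\neq\emptyset$, that $\varepsilon\to0$, that $\int\beta\varepsilon=\infty$, and that either $\varepsilon'=o(\beta\varepsilon)$ or $\int(\beta+1/\beta)|\varepsilon'|<\infty$. It concludes that $x(t)$ converges strongly to the unique solution of the variational inequality
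$$\phi\in Z(B),\qquad\langle AF(\phi),z-\phi\rangle\ge0\quad\forall z\in Z(B).\tag{2}$$

The case $A=F=I$, $\beta\equiv 1$ was known earlier. Cominetti, Peypouquet and Sorin [5] treated $\varepsilon$ of bounded variation, for maximal monotone operators, and gave a counterexample without that assumption. Boţ and Nguyen [4, Theorem 2.7] treated both alternatives on $\varepsilon'$, and theirs is the simplest earlier proof we know.

The proofs in [4] and [6] use two energies, the squared distance to a zero and the squared norm of $B(x)+\varepsilon F(x)$. They differentiate $t\mapsto B(x(t))$ and apply Gronwall-type lemmas to the second energy, separately for the two alternatives, to obtain $B(x(t))\to0$. They then use the weak–strong closedness of a maximal monotone graph and return to the first energy. Residual decay is also central to the recent extension to spaces of measures [3].

We show that the second energy, and the whole stage devoted to it, can be omitted. The error term in the distance estimate is *affine* in $x(t)$, so after integration it depends only on a weighted mean of the trajectory. It is therefore enough to know that the weak cluster points of this mean are zeros of $B$. This follows from the same distance estimate, written at an arbitrary point and integrated by parts.

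The tools are classical. Locating cluster points of means by testing at arbitrary points is the standard argument for the ergodic theorem of Baillon and Brézis [2]; see [1, Section 2.2] for a nonautonomous version. It rests on Minty's lemma [8]. Weighted means of the kind used here also appear in gap estimates for regularized extragradient methods; see Samadi and Yousefian [9] and Marques Alves, Chen and Fukuda [7]. Our contribution is to use these tools to obtain strong convergence of the trajectory itself under the hypotheses of [6].

Section 2 contains the preliminaries. Section 3 proves the main theorem and a converse, and Section 4 does the same in discrete time. Section 5 gives a non-Lipschitz example. Apart from calculus and integration, the proof of the main theorem uses only the fact that bounded sequences in $\mathcal H$ have weakly convergent subsequences.

## 2. Preliminaries

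### 2.1. Monotone operators

**Assumption 2.1.** The operators $A,B,F:\mathcal H\to\mathcal H$ have the following properties.

(i) $A$ is linear and self-adjoint, and for some $\lambda,L>0$ we have $\|Au\|\le L\|u\|$ and $\langle Au,u\rangle\ge\lambda\|u\|^2$ for all $u$.

(ii) $(A,B)$ is monotone and $(A,F)$ is $\gamma$-strongly monotone.

(iii) $B$ and $F$ are continuous.

By (i), $\langle u,v\rangle_A=\langle Au,v\rangle$ is an inner product whose norm satisfies $\lambda\|u\|^2\le\|u\|_A^2\le L\|u\|^2$. Put $\mu=\gamma/L$. Then (ii) gives
$$\langle B(u)-B(v),u-v\rangle_A\ge0,\qquad\langle F(u)-F(v),u-v\rangle_A\ge\mu\|u-v\|_A^2.\tag{3}$$
Problem (2) has at most one solution, since adding the inequalities for two solutions gives $\langle F(\phi_1)-F(\phi_2),\phi_1-\phi_2\rangle_A\le0$. Existence will come out of the convergence proof.

**Lemma 2.2** (Minty). *Let Assumption 2.1 hold.*

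(i) *Let $T:\mathcal H\to\mathcal H$ be continuous, $C\subset\mathcal H$ convex and $p\in C$. If $\langle T(u),p-u\rangle_A\le0$ for all $u\in C$, then $\langle T(p),u-p\rangle_A\ge0$ for all $u\in C$.*

(ii) *$Z(B)=\{p:\langle B(u),p-u\rangle_A\le0\ \ \forall u\in\mathcal H\}$. In particular, $Z(B)$ is convex.*

*Proof.* (i) Apply the hypothesis at $p+\theta(u-p)$, divide by $\theta$ and let $\theta\downarrow0$.

(ii) The inclusion $\subset$ follows from (3). For the other one, apply (i) with $T=B$ and $C=\mathcal H$, and take $u=p-B(p)$. ∎

### 2.2. Weighted means

Let $w\ge0$, let $w$ and $wf$ be locally integrable on $[t_0,\infty)$, and let $\int_{t_0}^\infty w=\infty$. Then
$$f(t)\to0\quad\Longrightarrow\quad\int_{t_0}^t wf=o\Big(\int_{t_0}^t w\Big)\qquad(t\to\infty).\tag{4}$$
To see this, split the integral at a time after which $|f|$ is small. The same statement holds for sums.

## 3. The regularized system in continuous time

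A *trajectory* of (1) is a locally absolutely continuous function $x:[t_0,\infty)\to\mathcal H$ satisfying (1) almost everywhere.

**Assumption 3.1.** The function $\beta:[t_0,\infty)\to(0,\infty)$ is locally integrable, $\varepsilon:[t_0,\infty)\to(0,\infty)$ is continuously differentiable, and
$$\lim_{t\to\infty}\varepsilon(t)=0,\qquad\int_{t_0}^\infty\beta\varepsilon=\infty.$$

For a trajectory $x$ and any $u\in\mathcal H$, write $d_u(t)=\|x(t)-u\|_A^2$. Since $\frac12d_u'=-\beta\langle B(x)+\varepsilon F(x),x-u\rangle_A$, (3) gives, almost everywhere,
$$\tfrac12d_u'+\mu\beta\varepsilon\,d_u+\beta\langle B(u)+\varepsilon F(u),x-u\rangle_A\le0.\tag{5}$$
This is the only consequence of (1) that we use.

### 3.1. Strong convergence

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, let $Z(B)\ne\emptyset$, and suppose that*
$$\text{either}\quad\lim_{t\to\infty}\frac{|\varepsilon'(t)|}{\beta(t)\varepsilon(t)}=0\quad\text{or}\quad\int_{t_0}^\infty|\varepsilon'|<\infty.\tag{6}$$
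*Let $x$ be a trajectory of (1). Then (2) has a unique solution $\phi$, and $x(t)\to\phi$ strongly as $t\to\infty$.*

Since $\beta+1/\beta\ge2$, this contains both cases of [6, Theorem 3.5].

*Proof.* Let $\Gamma(t)=\exp\big(2\mu\int_{t_0}^t\beta\varepsilon\big)$. It increases from $1$ to $\infty$, and $\Gamma'=2\mu\beta\varepsilon\Gamma$. We have
$$\int_{t_0}^t\Gamma'\varepsilon=o(\Gamma(t)),\qquad\int_{t_0}^t\Gamma|\varepsilon'|=o(\Gamma(t)).\tag{7}$$
The first relation is (4) with $w=\Gamma'$. So is the second if $\varepsilon'=o(\beta\varepsilon)$. If $\varepsilon'$ is integrable, the second follows by dominated convergence, because $\Gamma(s)/\Gamma(t)\le1$ for $s\le t$ and this ratio tends to $0$ for fixed $s$.

Multiplying (5) by $2\mu\varepsilon\Gamma$ gives
$$\mu\varepsilon\,(\Gamma d_u)'+\Gamma'\langle B(u)+\varepsilon F(u),x-u\rangle_A\le0.\tag{8}$$

**Step 1: testing at a zero.** Let $z\in Z(B)$. By (5), $d_z'\le0$ at almost every time at which $\|x-z\|_A>\|F(z)\|_A/\mu$. Hence
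$$\|x(t)-z\|_A\le\max\{\|x(t_0)-z\|_A,\ \|F(z)\|_A/\mu\}.\tag{9}$$
Thus $x$ is bounded, and so is its weighted mean
$$m(t)=\frac1{\Gamma(t)}\Big(x(t_0)+\int_{t_0}^t\Gamma'x\Big).$$
For each fixed $u$, we have $\frac1{\Gamma(t)}\int_{t_0}^t\Gamma'\,(x-u)=m(t)-u+o(1)$. Take $u=z$ in (8), cancel $\varepsilon$, integrate, and divide by $\Gamma(t)$. This gives
$$\mu\|x(t)-z\|_A^2+\langle F(z),m(t)-z\rangle_A\le o(1)\qquad\text{for each }z\in Z(B).\tag{10}$$

**Step 2: testing at an arbitrary point.** Let $u\in\mathcal H$. Integrate (8), treating the first term by parts, and discard the nonnegative term $\mu\varepsilon(t)\Gamma(t)d_u(t)$:
$$\int_{t_0}^t\Gamma'\langle B(u),x-u\rangle_A\le\mu\varepsilon(t_0)d_u(t_0)+\mu\int_{t_0}^t\Gamma\varepsilon'd_u-\int_{t_0}^t\Gamma'\varepsilon\langle F(u),x-u\rangle_A.$$
Since $x$ is bounded, the right side is $o(\Gamma(t))$ by (7). Therefore
$$\langle B(u),m(t)-u\rangle_A\le o(1)\qquad\text{for each }u\in\mathcal H.\tag{11}$$

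**Step 3: passing to the limit.** Let $t_n\to\infty$, and pass to a subsequence along which $m(t_n)$ converges weakly to some $p$. By (11) and Lemma 2.2(ii), $p\in Z(B)$. We may therefore take $z=p$ in (10), which shows that $x(t_n)\to p$ strongly.

For every $z\in Z(B)$, (10) also gives $\langle F(z),p-z\rangle_A\le0$. By Lemma 2.2(i) with $T=F$ and $C=Z(B)$, the point $p$ solves (2), so it is the unique solution $\phi$. Thus every sequence $t_n\to\infty$ has a subsequence along which $x(t_n)\to\phi$, and the theorem follows. ∎

**Remark 3.3.** The limit $B(x(t))\to0$, which is the main intermediate step in [4, 6], now follows afterwards from the continuity of $B$.

### 3.2. Non-emptiness of the zero set

The usual ergodic argument, applied to (5), gives the converse [6, Theorem 3.7] without its conditions on $\beta'$ and $(\beta\varepsilon)'$.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold. If (1) has a bounded trajectory, then $Z(B)\ne\emptyset$.*

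*Proof.* By Assumption 3.1, $S(t)=\int_{t_0}^t\beta\to\infty$. Integrating (5) and using (4), we get for each $u\in\mathcal H$
$$\int_{t_0}^t\beta\langle B(u),x-u\rangle_A\le\tfrac12d_u(t_0)-\int_{t_0}^t\beta\varepsilon\langle F(u),x-u\rangle_A=o(S(t)).$$
The bounded means $S(t)^{-1}\int_{t_0}^t\beta x$ have a weak cluster point as $t\to\infty$, and it lies in $Z(B)$ by Lemma 2.2(ii). ∎

## 4. The regularized system in discrete time

### 4.1. The explicit scheme

Consider
$$y_{n+1}=y_n-s_nT_n(y_n),\qquad T_n=B+\epsilon_nF,\qquad n\ge0.\tag{12}$$

**Assumption 4.1.** The operators $B,F$ are Lipschitz with constants $L_b,L_f>0$, and the positive sequences $(s_n),(\epsilon_n)$ satisfy
$$s_n\le\frac{\gamma\lambda}{2L^2}\cdot\frac{\epsilon_n}{(L_b+\epsilon_nL_f)^2},\qquad\epsilon_n\to0,\qquad\sum_ns_n\epsilon_n=\infty.$$

In particular, $s_n\to0$. In the norm $\|\cdot\|_A$, the operator $T_n$ has Lipschitz constant $k_n=\sqrt{L/\lambda}\,(L_b+\epsilon_nL_f)$. With $a_n=\mu s_n\epsilon_n$, the step size condition reads $2s_n^2k_n^2\le a_n$. By (3) we have $\mu\epsilon_n\le k_n$, so $2a_n^2\le a_n$ and $a_n\le\frac12$.

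Write $d_u(n)=\|y_n-u\|_A^2$. Expand $d_u(n+1)$ using (12), and apply (3) together with $\|T_n(y_n)\|_A^2\le2k_n^2d_u(n)+2\|T_n(u)\|_A^2$. The result is the counterpart of (5):
$$d_u(n+1)\le(1-a_n)d_u(n)-2s_n\langle T_n(u),y_n-u\rangle_A+2s_n^2\|T_n(u)\|_A^2.\tag{13}$$

### 4.2. Strong convergence

The first alternative below gives [6, Theorem 4.4].

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, let $Z(B)\ne\emptyset$, and suppose that*
$$\text{either}\quad\lim_{n\to\infty}\frac{\epsilon_{n+1}-\epsilon_n}{s_n\epsilon_{n+1}}=0\quad\text{or}\quad\sum_n|\epsilon_{n+1}-\epsilon_n|<\infty.$$
*Then every sequence generated by (12) converges strongly to the unique solution of (2).*

*Proof.* Put $G_n=\prod_{j<n}(1-a_j)^{-1}$, which increases from $1$ to $\infty$, and $w_n=G_{n+1}-G_n=a_nG_{n+1}$. We have
$$\sum_{n<N}G_{n+1}|\epsilon_{n+1}-\epsilon_n|=o(G_N).\tag{14}$$
Indeed, under the first alternative $\epsilon_n/\epsilon_{n+1}\to1$, so $\epsilon_{n+1}-\epsilon_n=o(a_n)$ and (4) applies. Under the second, use dominated convergence.

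Multiplying (13) by $\frac\mu2\epsilon_nG_{n+1}$ gives
$$\frac\mu2\epsilon_n\big[G_{n+1}d_u(n+1)-G_nd_u(n)\big]+w_n\langle T_n(u),y_n-u\rangle_A\le w_ns_n\|T_n(u)\|_A^2.\tag{15}$$

**Step 1.** Let $z\in Z(B)$ and $c=\|F(z)\|_A/\mu$. By (13) and $a_n\le\frac12$,
$$d_z(n+1)\le(1-a_n)d_z(n)+2a_nc\sqrt{d_z(n)}+2a_n^2c^2\le\Big(1-\frac{a_n}2\Big)d_z(n)+3a_nc^2.$$
By induction, $d_z(n)\le\max\{d_z(0),6c^2\}$. Hence $(y_n)$ and the means $m_N=G_N^{-1}\big(y_0+\sum_{n<N}w_ny_n\big)$ are bounded. Take $u=z$ in (15), cancel $\epsilon_n$, sum, and divide by $G_N$. Since $s_n\epsilon_n\to0$, (4) yields
$$\frac\mu2\|y_N-z\|_A^2+\langle F(z),m_N-z\rangle_A\le o(1).\tag{16}$$

**Step 2.** For $u\in\mathcal H$, summation by parts in (15) gives
$$\begin{aligned}\sum_{n<N}w_n\langle B(u),y_n-u\rangle_A\le{}&\frac\mu2\epsilon_0d_u(0)+\frac\mu2\sum_{n<N}(\epsilon_{n+1}-\epsilon_n)G_{n+1}d_u(n+1)\\&+\sum_{n<N}w_nr_n,\end{aligned}$$
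where
$$r_n=s_n\|T_n(u)\|_A^2-\epsilon_n\langle F(u),y_n-u\rangle_A\to0.\tag{17}$$
By (14) and (4), it follows that
$$\langle B(u),m_N-u\rangle_A\le o(1).\tag{18}$$

Step 3 of Theorem 3.2 now applies unchanged, with (16) and (18) in place of (10) and (11). ∎

### 4.3. Non-emptiness of the zero set

The next result gives [6, Theorem 4.6] without its conditions on the increments of the parameters.

**Theorem 4.3.** *Let Assumptions 2.1 and 4.1 hold. If a sequence generated by (12) is bounded, then $Z(B)\ne\emptyset$.*

*Proof.* We have $S_N=\sum_{n<N}s_n\to\infty$, and (17) holds because $(y_n)$ is bounded. Summing (13) gives, for each $u$,
$$\sum_{n<N}s_n\langle B(u),y_n-u\rangle_A\le\tfrac12d_u(0)+\sum_{n<N}s_nr_n=o(S_N).$$
The bounded means $S_N^{-1}\sum_{n<N}s_ny_n$ have a weak cluster point, and it lies in $Z(B)$ by Lemma 2.2(ii). ∎

**Remark 4.4.** Both theorems remain true for the degenerate value $L_b=0$, when $B$ is a constant $b$. If $b=0$, the solution $\phi$ of (2) is the zero of $F$, which exists because $I-\rho F$ is a $\|\cdot\|_A$-contraction for small $\rho>0$. Then (13) gives $d_\phi(n)\le d_\phi(0)/G_n\to0$. Conversely, if $(y_n)$ is bounded, then $y_N-y_0=-\sum_{n<N}s_n(b+o(1))$ forces $b=0$.

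## 5. An example

**Example 5.1.** The motivating operator in [6, (7)] can be written on $\mathbb R^2$ as $B(x)=M(Ax)$, where
$$A=\begin{bmatrix}7&1\\1&13\end{bmatrix},\qquad M(v)=\begin{bmatrix}e^{v_1}-1+v_2\\e^{v_2}-1-v_1\end{bmatrix}.$$
For $v\neq w$ we have $\langle M(v)-M(w),v-w\rangle=\sum_i(e^{v_i}-e^{w_i})(v_i-w_i)>0$. Hence $(A,B)$ is monotone and $Z(B)=\{0\}$.

The operator $B$ is not globally Lipschitz, but Assumption 2.1 holds with $F=I$. Let $\beta,\varepsilon$ satisfy Assumption 3.1 and (6). Local solutions of (1) exist because $B$ is smooth, and they are global because (9) holds on their interval of existence. By Theorem 3.2, all of them converge to $0$.

## 6. Conclusion

Under Assumptions 2.1 and 3.1, condition (6) and $Z(B)\ne\emptyset$, strong convergence of (1) follows from the single inequality (5). Tested at arbitrary points, it places the weak cluster points of a weighted mean in $Z(B)$. Tested at zeros, it gives strong convergence of the trajectory and identifies the limit. The argument does not give the residual rates of [4] and [6, Theorem 3.10], which are separate results and rely on the second energy.
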